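# Mixed-integer models for the allocation of recurrent workloads: a tight rounding bound for light tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** Integer linear programs (ILPs) for partitioning sporadic tasks on unrelated processors use a binary variable for every task–processor pair. We ask which of these variables really have to be integer. In the most accurate formulation of Baruah, Bonifaci, Bruni and Marchetti-Spaccamela, integrality is dropped for all pairs of density at most δ. Every solution of the resulting model can be rounded, in time polynomial in the input size and 1/δ, at an extra speedup of 1 + O(δ log(1/δ)) as δ → 0. This holds for arbitrary deadlines and any number of processors. A matching integrality gap is shown on two processors, provided the formulation keeps at least four steps of each demand bound function. For implicit deadlines the extra speedup is known to be at most 1 + δ. When all admissible pairs have density at most δ, the rounding gives a polynomial-time partitioning algorithm with speedup 1 + O(δ log(1/δ)).

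**Keywords** task partitioning · sporadic tasks · unrelated machines · speedup bound · integrality gap · discrepancy

## 1 Introduction

A real-time workload often consists of a few demanding tasks and many tasks that each need a small share of a processor. When such a workload is mapped to a heterogeneous platform by integer programming, both kinds of task receive binary variables. One would rather treat the small tasks as divisible and repair the solution afterwards. We determine how much processor speed this costs.

The *density* of a task on a processor is its execution time there, divided by the smaller of its deadline and period. We call a task–processor pair *light* if its density is at most δ. Earlier work falls into two groups.

- For *implicit deadlines*, each processor has one capacity constraint. The rounding theorems of Lenstra, Shmoys and Tardos [11,15] show that relaxing the light pairs costs a factor of at most 1 + δ.
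- For *constrained deadlines*, each processor has a constraint for every interval length. Marchetti-Spaccamela et al. [13] gave a polynomial-time speedup of 12.9, NP-hardness below 2, and an approximation scheme for a constant number of processors. Baruah et al. [6] lowered 12.9 to 7.83 and gave an ILP, their *Model 2*, with speedup 1 + 1/k.

The experiments in [6] indicate that smaller tasks are easier to partition. However, the rounding algorithms of [6,13] start from relaxations that lose a constant factor however small the tasks are. We know of no earlier rounding guarantee that tends to 1 with δ for constrained deadlines on an arbitrary number of unrelated processors.

**Our approach.** As in [6,13], we split the demand of a task into a linear part and a bounded remainder. Those papers bound the rounding error by the largest column sum of the constraint matrix. With checkpoints spaced by a factor 1 + η, the column sums are of order δ/η and the spacing itself costs η, so that calculation stops at an error of order √δ. Bounds for prefix sums in one fixed order [5] do not apply directly either, because successive deadlines of the tasks come in different orders.

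We therefore prove a new rounding theorem, built on two known ideas. The first is to discard checkpoints as variables become integral, as Bohus [8] and Bansal and Kulkarni [3] do. We discard them by the union-by-size rule for disjoint sets, which makes the error independent of the number of tasks. The second is an exponential potential with a variance term, from algorithmic discrepancy theory [2,4,12]. It makes the errors from the later jobs of a task summable.

**Our results.** We obtain the following bounds, which Table 1 compares with those of [6].

1. Relaxing the light pairs of Model 2 costs a factor of at most 1 + 280 δ log₂(16/δ). The rounding is deterministic, allows arbitrary deadlines, and does not increase a given linear cost, such as energy.
2. For k ≥ 4 and δ ≤ 1/128, relaxing them can cost a factor of 1 + δ log₂(1/δ)/121, even with constrained deadlines on two identical processors.

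Thus, for k ≥ 4 and a small tolerated loss 1 + ε, the density up to which integrality can be dropped is Θ(ε/log(1/ε)).

| Model | Integer variables | Speedup factor | Comments |
|---|---|---|---|
| Model 2 of [6] | all pairs | 1 + 1/k | Constrained deadlines |
| LP rounding of [6] | none | 7.83 | Constrained deadlines; polynomial time |
| M(k, δ) | pairs of density > δ | (1 + 1/k)(1 + O(δ log(2/δ))) | Arbitrary deadlines; Section 5 |
| M(⌈1/δ⌉, δ), all admissible pairs light | none | 1 + O(δ log(2/δ)) | Arbitrary deadlines; polynomial time |

**Table 1** Models and their guarantees

**Outline of the paper.** Section 2 fixes notation and Section 3 defines the model M(k, δ). Section 4 proves the rounding theorem, which Section 5 applies to the model. Section 6 gives the lower bound, and Section 7 concludes.

## 2 System model, background, and notation

There are $n$ independent sporadic tasks and $m$ unrelated processors. Task $i$ has a relative deadline $d_i$ and a period $p_i$, both positive integers. Its worst-case execution time (WCET) $c_{ij}$ on processor $j$ is a positive rational or $\infty$. Deadlines are *constrained* if $d_i\le p_i$ for all $i$; our upper bounds do not assume this.

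Let $E$ be the set of *admissible* pairs $(i,j)$, those with $c_{ij}<\infty$, and let $E_j$ be the admissible pairs of processor $j$. For $e=(i,j)$ we write $c_e,d_e,p_e$ for $c_{ij},d_i,p_i$. The demand bound function of $e$ is

$$\mathrm{dbf}_e(t)=c_e\max\Big\{0,\Big\lfloor \frac{t-d_e}{p_e}\Big\rfloor+1\Big\}.$$

A *fractional assignment* is a vector $x\in[0,1]^E$ with $\sum_j x_{ij}=1$ for each task $i$. An integral one is a *partitioning*. We call $x$ *$\beta$-feasible* if

$$\mathrm{dbf}_{x,j}(t):=\sum_{e\in E_j}x_e\,\mathrm{dbf}_e(t)\le\beta t\qquad\text{for all } j \text{ and all } t\ge0 .$$

A partitioning is schedulable by preemptive EDF on processors of speed $\beta$ exactly when it is $\beta$-feasible [7].

We also use the following notation.

- $u_e=c_e/p_e$ is the utilization of $e$. Letting $t\to\infty$ shows that a $\beta$-feasible $x$ has $\sum_{e\in E_j}u_ex_e\le\beta$.
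- For a rational $\delta\in(0,1]$, the pair $e$ is *light* if $c_e\le\delta\min\{d_e,p_e\}$, and *heavy* otherwise. A light pair has $\mathrm{dbf}_e(t)\le\delta t$.
- $d_{\max}=\max_i d_i$ and $y^+=\max\{y,0\}$. The symbol $\log$ denotes the base-2 logarithm.
- For a vector $g$ and a set $F\subseteq E$, we write $g(F)=\sum_{e\in F}g(e)$.

## 3 A mixed-integer model for task partitioning

### 3.1 A review of Model 2 from [6]

Fix an integer $k\ge1$. The approximation of Albers and Slomka [1] keeps the first $k$ steps of the demand bound function:

$$\mathrm{dbf}^{(k)}_e(t)=\begin{cases}\mathrm{dbf}_e(t)&\text{if } t\le d_e+(k-1)p_e,\\ c_e+u_e(t-d_e)&\text{otherwise.}\end{cases}$$

It satisfies $\mathrm{dbf}_e\le \mathrm{dbf}^{(k)}_e\le(1+1/k)\,\mathrm{dbf}_e$. Let $S_k$ be the set of times $d_i+rp_i$ with $r\in\{0,\dots,k\}$. Model 2 asks for a partitioning $x$ such that, for every processor $j$,

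$$\sum_{e\in E_j}u_ex_e\le\beta,\qquad \sum_{e\in E_j}x_e\,\mathrm{dbf}^{(k)}_e(t)\le\beta t\quad\text{for all } t\in S_k. \tag{1}$$

Its basic properties do not depend on integrality.

**Lemma 1** (after [1,6]) *A fractional assignment that satisfies (1) is $\beta$-feasible. A 1-feasible fractional assignment satisfies (1) with $\beta=1+1/k$.*

*Proof* The function $\sum_{e\in E_j}x_e\mathrm{dbf}^{(k)}_e$ is right-continuous and vanishes before the first point of $S_k$. Between consecutive points, and after the last one, it is affine with slope at most $\sum_{e\in E_j} u_ex_e\le\beta$. So the second inequality of (1) extends to all $t\ge0$. Both claims now follow from the two bounds on $\mathrm{dbf}^{(k)}_e$. □

### 3.2 Relaxing the light pairs

The model $M(k,\delta)$ asks for a fractional assignment that satisfies (1) and

$$x_e\in\{0,1\}\qquad\text{for every heavy pair } e .$$

If no admissible pair is heavy, this is a linear program.

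## 4 An iterative rounding procedure

We group the linear forms to be controlled into sequences whose coefficients vary little, in the following quadratic sense.

**Definition 1** A *chain* of length $L$ consists of vectors $f_0=0,f_1,\dots,f_L$ and $0=g_0\le g_1\le\dots\le g_L$ in $\mathbb Q^E$ such that, with $a=g_L$,

$$\big(f_l(e)-f_r(e)\big)^2\le a(e)\,\big|g_l(e)-g_r(e)\big|\qquad\text{for all } l,r,e. \tag{2}$$

The vector $a$ is the *weight* of the chain.

Taking $r=0$ shows that $|f_l(e)|\le a(e)$.

**Theorem 1** *Suppose we are given a rational fractional assignment $x$, a cost vector $w\in\mathbb Q^E$, and a family of chains of length $L$ whose weights sum to at most $\gamma$ in every coordinate. In polynomial time one can find a partitioning $\hat x$ that agrees with $x$ wherever $x$ is integral, has $w\cdot\hat x\le w\cdot x$, and satisfies*

$$f_l\cdot(\hat x-x)\le\gamma\,\big(10\log(L+1)+22\big)$$

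*for every vector $f_l$ of every chain.*

The rest of this section proves the theorem. Dividing all $f_l$ and $g_l$ by $\gamma$, we may assume $\gamma=1$.

### 4.1 The procedure

We maintain a fractional assignment $z$, initially $x$, and the set $F=\{e:0<z_e<1\}$. Only coordinates in $F$ are ever changed, so $F$ can only shrink. A chain is *active* as long as $a(F)>16$.

Each chain keeps a partition of its indices $\{0,\dots,L\}$ into classes, initially singletons. One index of each class is its *anchor*, and $r(l)$ denotes the anchor of the class of $l$. Each index has a counter $q_l$, initially 0. Put $\mu_l(e)=|g_l(e)-g_{r(l)}(e)|$, and define the potential $\Psi$ of the chain by

$$\varphi_l=\frac18\Big(f_l\cdot(z-x)+\sum_{e}z_e(1-z_e)\mu_l(e)-4q_l\Big),\qquad \Psi=\sum_{l=0}^L\exp(\varphi_l).$$

Initially $\Psi=L+1$.

Let $\eta\le1/|E|$ be a step length, to be fixed later. While some chain is active, we perform two steps.

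1. *Merge.* In each active chain, as long as two distinct anchors $r,r'$ have $|g_r(F)-g_{r'}(F)|\le16$, unite their classes. Keep the anchor of the larger class, breaking ties arbitrarily. Add 1 to the counters of the other class.
2. *Move.* Take the direction $v$ of Lemma 3 below, scaled so that $\|v\|_\infty=1$ and $z\cdot v\ge0$. Replace $z$ by $z+\theta v$, where $\theta\le\eta$ is as large as possible subject to $z+\theta v\in[0,1]^E$.

When no chain is active, assign each remaining task to its cheapest pair with $z_e>0$. The result is $\hat x$.

### 4.2 Analysis

**Lemma 2** *Merging increases no $\varphi_l$, and $q_l\le\log(L+1)$ at all times. After the merge step, an active chain has at most $1+a(F)/16$ anchors.*

*Proof* Suppose the anchor of $l$ changes from $r$ to $r'$. Then $\mu_l(e)$ grows by at most $|g_r(e)-g_{r'}(e)|$. Since $g_r$ and $g_{r'}$ are comparable, these amounts sum to at most 16 over $F$. The factor $z_e(1-z_e)$ is at most $1/4$ and vanishes outside $F$. So the sum in $\varphi_l$ grows by at most 4, which the increase of $q_l$ offsets.

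The class of $l$ at least doubles whenever $q_l$ grows, which bounds $q_l$. After merging, the values $g_r(F)$ of the anchors lie in $[0,a(F)]$ and are more than 16 apart, which bounds their number. □

To keep the numbers short, the direction is computed from rounded data. Choose $\tilde z\in[0,1]^E$ with $\|\tilde z-z\|_\infty\le\eta^2$. For each active chain choose numbers $\omega_l>0$ with $|\omega_l-\exp\varphi_l|\le\eta^2\exp\varphi_l$. All these values are taken to be rationals of polynomial length. Define

$$b_l(e)=\tfrac18\big(f_l(e)-f_{r(l)}(e)+(1-2\tilde z_e)\mu_l(e)\big),\qquad B_l(v)=\tfrac18\sum_e\mu_l(e)v_e^2 .$$

From (2) and $\mu_l(e)\le a(e)\le1$ we obtain

$$|b_l(e)|\le\tfrac14\sqrt{a(e)\mu_l(e)}\le\tfrac14. \tag{3}$$

**Lemma 3** *After the merge step one can find, in polynomial time, a rational vector $v\ne0$ supported on $F$ with the following properties. It has $w\cdot v=0$ and $\sum_jv_{ij}=0$ for every task $i$. In every active chain,*

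*(i) $f_r\cdot v=0$ for each anchor $r$;*

*(ii) $\sum_l\omega_l\,(b_l\cdot v)=0$;*

*(iii) $\sum_l\omega_l\big(\tfrac12(b_l\cdot v)^2-B_l(v)\big)\le0$.*

*Proof* We first show that (iii) can be enforced by at most $a(F)/4$ linear equations. On $\mathbb R^F$ its left side is $v^{\mathsf T}(Q-D)v$, where $Q=\frac12\sum_l\omega_lb_lb_l^{\mathsf T}$ is positive semidefinite and $D$ is diagonal with $D_{ee}=\frac18\sum_l\omega_l\mu_l(e)$. By (3),

$$Q_{ee}\le \tfrac14\,a(e)\,D_{ee}.$$

Coordinates with $D_{ee}=0$ therefore do not occur in the form. On the other coordinates, $D^{-1/2}QD^{-1/2}$ is positive semidefinite with trace at most $a(F)/4$. Hence at most $a(F)/4$ of its eigenvalues exceed 1.

Symmetric Gaussian elimination writes $v^{\mathsf T}(Q-D)v$ as a combination of squares of independent rational linear forms. By Sylvester's law of inertia, at most $a(F)/4$ of the coefficients are positive. Setting the corresponding linear forms to zero enforces (iii).

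Now count the equations. By Lemma 2, an active chain needs at most

$$\Big(1+\frac{a(F)}{16}\Big)+1+\frac{a(F)}4<\frac7{16}\,a(F)$$

of them, because $a(F)>16$. The weights sum to at most 1 in each coordinate, so all active chains together need fewer than $7|F|/16$.

A task with a variable in $F$ has at least two, so the tasks need at most $|F|/2$ equations. The cost needs one, and $1<|F|/16$ because some chain is active. In total there are fewer than $|F|$ homogeneous equations, so a nonzero solution exists. □

**Lemma 4** *There is an absolute constant $C\ge1$ such that a move multiplies the potential of each active chain by at most $1+C\eta^3|E|^3$.*

*Proof* Let $\zeta=\eta|E|\le1$. By (i), $f_l\cdot v=(f_l-f_{r(l)})\cdot v$. The move therefore changes $\varphi_l$ by

$$\theta\,(b_l\cdot v)-\theta^2B_l(v)+\frac\theta4\sum_e(\tilde z_e-z_e)\mu_l(e)v_e .$$

The three terms have absolute values at most $\zeta/4$, $\zeta^2/8$ and $\zeta^3/4$. By Taylor's formula, $\exp\varphi_l$ is multiplied by $1+A_l+O(\zeta^3)$, where

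$$A_l=\theta\,(b_l\cdot v)+\theta^2\big(\tfrac12(b_l\cdot v)^2-B_l(v)\big),\qquad |A_l|\le\zeta .$$

Properties (ii) and (iii) give $\sum_l\omega_lA_l\le0$. Consequently $\sum_lA_l\exp\varphi_l\le\eta^2\zeta\,\Psi\le\zeta^3\Psi$, and the lemma follows. □

*Proof of Theorem 1* A move with $\theta<\eta$ removes a coordinate from $F$. A move with $\theta=\eta$ increases $\|z\|_2^2$ by at least $\eta^2$. No move decreases $\|z\|_2^2$, which never exceeds $|E|$. So there are at most $2|E|/\eta^2$ moves.

Take $C$ to be an integer and set $\eta=1/(4C|E|^4)$. Consider a chain at the first moment at which it is inactive, possibly the start. By Lemmas 2 and 4,

$$\Psi\le(L+1)\exp(2C\eta|E|^4)\le2(L+1).$$

Since $\varphi_l\le\ln\Psi$, at that moment

$$f_l\cdot(z-x)\le8\ln\big(2(L+1)\big)+4\log(L+1).$$

All later changes are confined to the current set $F$, so together they add at most $\sum_{e\in F}|f_l(e)|\le a(F)\le16$. As $8\ln2<6$, the total is at most $10\log(L+1)+22$. The moves preserve the cost, and the final assignment does not increase it.

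It remains to bound the lengths of the numbers. We have $|\varphi_l|\le|E|+\log(L+1)$, so suitable $\omega_l$ can be computed in polynomial time. The equations that determine $v$ involve only the input, $\tilde z$ and the $\omega_l$. Hence $v$ has polynomial length regardless of the length of $z$. Each move then multiplies a common denominator of $z$ by an integer of polynomial length, so $z$ also keeps polynomial length. □

## 5 Rounding the mixed-integer model

Let $x$ be a 1-feasible fractional assignment that is integral on the heavy pairs. Let $F_j$ be the set of pairs in $E_j$ on which $x$ is fractional; all of them are light. Write

$$\mathrm{dbf}_e(t)=u_e(t-d_e)^++s_e(t).$$

The *sawtooth* $s_e$ vanishes for $t<d_e$ and takes values in $[0,c_e]$. We control both terms by chains of length $L=\lceil1/\delta\rceil$. The chains of processor $j$ are zero outside $F_j$.

### 5.1 The chains

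Let $H$ be the least power of two that is at least $n\,d_{\max}$. For each processor $j$ and each $T\in\{1,2,4,\dots,H\}$, define

$$f_l(e)=\frac1T\,s_e\Big(\frac{lT}L\Big)\qquad(e\in F_j,\ 0\le l\le L). \tag{4}$$

**Lemma 5** *The sequences (4) can be completed to chains whose weights sum to at most $6\delta$ in every coordinate.*

*Proof* Fix $e\in F_j$ and let $\lambda=\min\{d_e,p_e\}$. If $T<d_e$, all $f_l(e)$ vanish and we put $g_l(e)=0$. Otherwise, let $T$ be $2^y$ times the least power of two that is at least $d_e$. Then $T\ge2^y\lambda$. Define

$$\nu(t)=\frac{\mathrm{dbf}_e(t)+u_e(t-d_e)^+}{c_e}.$$

This function is nondecreasing, with $\nu(0)=0$ and

$$1\le\nu(T)\le1+\frac{2(T-d_e)}{p_e}\le\frac{2T}\lambda .$$

The sawtooth is the difference of two nondecreasing functions whose sum is $c_e\nu$. So $|s_e(t)-s_e(t')|$ is at most $c_e|\nu(t)-\nu(t')|$. It is also at most $c_e$. Multiplying the two bounds gives

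$$\big(s_e(t)-s_e(t')\big)^2\le c_e^2\,|\nu(t)-\nu(t')|. \tag{5}$$

Put $a(e)=\frac32\delta(\frac34)^y$ and $g_l(e)=a(e)\,\nu(lT/L)/\nu(T)$. Since $c_e\le\delta\lambda$,

$$\frac{c_e^2\,\nu(T)}{T^2}\le\frac{2\delta^2\lambda}T\le2\delta^2\,2^{-y}\le a(e)^2 .$$

Together with (5), this proves (2). Finally, $\sum_{y\ge0}\frac32\delta(\frac34)^y=6\delta$. □

For the linear terms we use one more chain per processor. Order $F_j$ by nondecreasing deadline. Let $P_0=\emptyset$, and for $1\le l\le L$ let $P_l$ be the longest prefix with $\sum_{e\in P_l}u_ex_e\le l/L$. Then $P_L=F_j$. Let $f_l=g_l$ equal $u_e$ on $P_l$ and zero elsewhere. This is a chain of weight $u_e\le\delta$, which we call the *utilization chain*.

### 5.2 The speedup bound

**Theorem 2** *Let $\delta\in(0,1]$ and $\beta\ge1$. Let $x$ be a rational $\beta$-feasible fractional assignment that is integral on the heavy pairs, and let $w\in\mathbb Q^E$. In time polynomial in the input size and $1/\delta$, one can compute a partitioning $\hat x$ with $w\cdot\hat x\le w\cdot x$ that is EDF-schedulable at speed*

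$$\beta\,\big(1+280\,\delta\log(16/\delta)\big).$$

*Proof* Dividing all WCETs by $\beta$ keeps the light pairs light, so assume $\beta=1$. Apply Theorem 1 to the chains of Section 5.1, with $\gamma=7\delta$. There are $O(m\log(2nd_{\max}))$ of them. Every error $f_l\cdot(\hat x-x)$ is then at most

$$R=7\delta\,\big(10\log(L+1)+22\big).$$

Fix a processor $j$ and a prefix $P$ of $F_j$. Let $l\ge1$ be least with $\sum_{e\in P}u_ex_e\le l/L$. Then $P\subseteq P_l$, so the utilization chain gives

$$\sum_{e\in P}u_e\hat x_e\le\frac lL+R\le\sum_{e\in P}u_ex_e+\delta+R .$$

Apply this to $P=\{e\in F_j:d_e\le t'\}$ and integrate over $t'\in[0,t]$. We get

$$\sum_{e\in F_j}u_e(t-d_e)^+(\hat x_e-x_e)\le t(\delta+R).$$

Since $x$ is 1-feasible and agrees with $\hat x$ on $E_j\setminus F_j$, it follows that

$$\mathrm{dbf}_{\hat x,j}(t)\le t+t(\delta+R)+\sum_{e\in F_j}s_e(t)(\hat x_e-x_e)\qquad(t\ge0). \tag{6}$$

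For $t<1$ the demand is zero. For $t>H$, the last sum in (6) is at most $\sum_{e\in F_j}c_e\le n\delta d_{\max}\le\delta t$, so the demand is at most $t(1+2\delta+R)$.

For $1\le t\le H$, let $T$ be the least power of two with $T\ge t$, so that $T<2t$. Let $t'$ be the least multiple of $T/L$ with $t'\ge t$, so that $t'\le\min\{T,\,t+\delta T\}$. By (4), the last sum in (6) is at most $TR$ at time $t'$. Hence

$$\mathrm{dbf}_{\hat x,j}(t)\le\mathrm{dbf}_{\hat x,j}(t')\le(t+\delta T)+T(\delta+R)+TR\le t\,(1+4\delta+4R).$$

Finally, $L+1\le3/\delta$ gives

$$4\delta+4R\le\delta\big(620+280\log(3/\delta)\big)\le280\,\delta\log(16/\delta).\qquad\square$$

**Corollary 1** *The following hold for arbitrary deadlines.*

*(a) Solving $M(k,\delta)$ and rounding the solution has speedup factor at most $(1+1/k)(1+280\,\delta\log(16/\delta))$.*

*(b) For systems in which all admissible pairs are light, there is a polynomial-time partitioning algorithm with speedup factor $1+O(\delta\log(2/\delta))$.*

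*(c) If a system of light tasks is feasible with migration on $m$ identical unit-speed processors, it can be partitioned in polynomial time on $m$ processors of speed $1+280\,\delta\log(16/\delta)$.*

*Proof* If a 1-feasible partitioning exists, then $M(k,\delta)$ has a solution with $\beta=1+1/k$ by Lemma 1. Any such solution is $\beta$-feasible, so Theorem 2 gives (a).

In (b) and (c) we may assume $\delta>1/n$, because otherwise every partitioning is 1-feasible. For (b), take $k=\lceil1/\delta\rceil$; the model is then a linear program of polynomial size. For (c), feasibility with migration implies that the total demand at time $t$ is at most $mt$. So $x_{ij}=1/m$ is 1-feasible, and Theorem 2 applies. □

## 6 A matching lower bound

The first, second and third deadlines of a set of tasks put the tasks in three different orders. To split the tasks evenly between two processors, one must balance the prefixes of all three orders.

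Newman, Neiman and Nikolov [14] showed that three permutations can force a logarithmic imbalance, and Franks [9] simplified their proof. We need an additional property: the three positions of each element must be in arithmetic progression, as the deadlines of a task are. The left endpoints, midpoints and right endpoints of dyadic intervals have this property. The notation of this section is independent of Sections 4 and 5.

Let $K=2^h$. Let $\mathcal I$ consist of the $K-1$ intervals $I=[a,a+2b)\subseteq[0,K)$ with $b\in\{1,2,4,\dots,K/2\}$ and $a$ a multiple of $2b$. Writing $\mathbf 1[\cdot]$ for an indicator, put

$$\chi_I(y)=\mathbf 1[a\le y]-2\cdot\mathbf 1[a+b\le y]+\mathbf 1[a+2b\le y].$$

This is the Haar function of $I$: it equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. The next lemma is a standard argument (see, e.g., [10]).

**Lemma 6** *For any signs $\sigma_I\in\{-1,1\}$ there is $y\in\{0,\dots,K-1\}$ with $\sum_{I\in\mathcal I}\sigma_I\chi_I(y)=h$.*

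*Proof* Start from $[0,K)$. Pass to the left half of the current interval if its sign is $+1$, and to the right half otherwise. After $h$ steps we reach an interval $[y,y+1)$. Each of the $h$ members of $\mathcal I$ that we visited contributes 1, and no other member contains $y$. □

**Theorem 3** *Let $\delta\le1/128$ and $k\ge4$. There is a constrained-deadline system on two processors such that $M(k,\delta)$ is feasible with $\beta=1$, while every partitioning needs speed at least*

$$1+\tfrac1{121}\,\delta\log(1/\delta).$$

*One can require in addition either that (a) the processors are identical, or that (b) all admissible pairs are light.*

*Proof* We begin with (a). Let

$$P=\lceil2/\delta\rceil,\qquad h=\lfloor\tfrac12\log P\rfloor,\qquad K=2^h,\qquad G=3h .$$

Then $h\ge4$, so $G\le K$ and $GK\le K^2\le P$. The *checkpoints* are the times

$$t_{r,y}=(2r+1)P+Gy\qquad(r\in\{0,1,2\},\ y\in\{0,\dots,K\}).$$

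They lie in $[P,6P]$ and are at least $G$ apart.

*Tree tasks.* For each $I=[a,a+2b)\in\mathcal I$, create a task with WCET 2, deadline $P+Ga$ and period $2P+Gb$. It is light and has a constrained deadline. The first three steps of its demand bound function occur at the checkpoints $t_{r,a+rb}$ for $r=0,1,2$. The fourth occurs after $7P$. Thus

$$\mathrm{dbf}_I(t_{r,y})=2\big(r+\mathbf 1[a+rb\le y]\big). \tag{7}$$

*Filler tasks.* List the checkpoints as $t_1<t_2<\cdots$ and put $t_0=0$. Let $n_i$ be the number of tree tasks with a step at $t_i$. There is at most one for each value of $b$, so $n_i\le h$. For each $i$, create two fillers with deadline $t_i$, period $24P$ and WCET

$$t_i-t_{i-1}-n_i\ge2h .$$

*The model is feasible.* Give each processor half of every tree task and one filler of every pair. Its demand at each checkpoint $t_i$ is then exactly $t_i$. Up to time $7P$, the demand increases only at checkpoints, and $\mathrm{dbf}^{(k)}=\mathrm{dbf}$ for all tasks. So the demand constraints of (1) hold for $t\le7P$.

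Now let $t>7P$. The tree tasks contribute at most $K(1+t/(2P))\le Kt/P\le t/16$. The fillers of one processor have total WCET at most $6P$. They contribute at most $6P\le6t/7$ if $t\le24P$, and at most $6P(1+t/(24P))\le t/2$ otherwise. So the demand constraints hold here too. The utilization of each processor is at most $K/(2P)+1/4<1$.

*Every partitioning is unbalanced.* Fix a partitioning. Let $\Delta(t)$ be half of the demand on processor 1 minus half of the demand on processor 2. At a checkpoint $t$, the two demands are $t+\Delta(t)$ and $t-\Delta(t)$. We claim that $|\Delta(t)|\ge h/4$ at some checkpoint.

Suppose first that the two fillers with deadline $t_i$ share a processor. Then

$$|\Delta(t_i)-\Delta(t_{i-1})|\ge2h-n_i\ge h,$$

and the claim follows because $\Delta(t_0)=0$.

Otherwise the fillers cancel in $\Delta$. Let $\sigma_I=1$ if task $I$ is on processor 1, and $\sigma_I=-1$ if not. By (7), for every $y$,

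$$\Delta(t_{0,y})-2\Delta(t_{1,y})+\Delta(t_{2,y})=\sum_{I\in\mathcal I}\sigma_I\chi_I(y).$$

By Lemma 6, the right side equals $h$ for some $y$. One of the three values of $\Delta$ then has absolute value at least $h/4$, which proves the claim.

All checkpoints are at most $6P$, so the required speed is at least $1+h/(24P)$. We have $h\ge\frac45(h+1)\ge\frac25\log(1/\delta)$ and $P\le2.01/\delta$. This gives the stated bound.

For (b), split each filler into tasks of WCET 1 with the same deadline and period. Make them admissible only on the processor to which the fractional solution assigned that filler. All admissible pairs are now light, and the fractional demands are unchanged. The fillers cancel in every partitioning, so the second case above applies. □

**Corollary 2** *Let $k\ge4$. Let $\delta^*(\varepsilon)$ be the supremum of the values $\delta$ for which feasibility of $M(k,\delta)$ with $\beta=1$ always implies a schedulable partitioning at speed $1+\varepsilon$. Then*

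$$\delta^*(\varepsilon)=\Theta\Big(\frac{\varepsilon}{\log(1/\varepsilon)}\Big)\qquad\text{as }\varepsilon\to0 .$$

*Proof* Lemma 1 and Theorem 2 give the lower bound. Theorem 3 gives the upper bound, since increasing $\delta$ only relaxes the model. □

## 7 Summary and conclusions

We have determined, up to a constant factor, the extra speed needed when the light pairs of Model 2 are treated as divisible. For $k\ge4$ and small $\delta$ it is $\Theta(\delta\log(1/\delta))$, compared with at most $\delta$ for implicit deadlines. Two processors and constrained deadlines already force this loss. More processors, full heterogeneity and arbitrary deadlines do not increase its order.

The result is asymptotic, and we have neither optimized the constants nor run experiments. With the present constants, the guarantee of Corollary 1(b) improves on 7.83 only when $\delta$ is about $1/600$ or smaller.

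Theorem 3 limits this formulation, and does not limit all polynomial-time algorithms. For those, padding the makespan instances of [11] with light single-processor tasks shows that speedup below $1+\delta/2$ is NP-hard to achieve when $1/\delta$ is an integer. We leave open whether a stronger relaxation can remove the logarithm, and whether conditions (a) and (b) of Theorem 3 can hold together.

## References

1. K. Albers and F. Slomka. An event stream driven approximation for the analysis of real-time systems. In *Proc. ECRTS*, pages 187–195 (2004)
2. N. Bansal, D. Dadush, and S. Garg. An algorithm for Komlós conjecture matching Banaszczyk's bound. *SIAM Journal on Computing*, 48(2) (2019)
3. N. Bansal and J. Kulkarni. Minimizing flow-time on unrelated machines. In *Proc. STOC* (2015). arXiv:1401.7284
4. N. Bansal, A. Laddha, and S. Vempala. A unified approach to discrepancy minimization. In *Proc. APPROX/RANDOM* (2022)
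5. N. Bansal, L. Rohwedder, and O. Svensson. Flow time scheduling and prefix Beck-Fiala. In *Proc. STOC* (2022). arXiv:2202.02217
6. S. K. Baruah, V. Bonifaci, R. Bruni, and A. Marchetti-Spaccamela. ILP models for the allocation of recurrent workloads upon heterogeneous multiprocessors. *Journal of Scheduling*, 22 (2019)
7. S. Baruah, A. Mok, and L. Rosier. Preemptively scheduling hard-real-time sporadic tasks on one processor. In *Proc. RTSS*, pages 182–190 (1990)
8. G. Bohus. On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1(2):215–220 (1990)
9. C. Franks. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102 (2018)
10. D. Kunisky. The discrepancy of unsatisfiable matrices and a lower bound for the Komlós conjecture constant. *SIAM Journal on Discrete Mathematics*, 37(2) (2023)
11. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271 (1990)
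12. A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *Proc. IPCO* (2017)
13. A. Marchetti-Spaccamela, C. Rutten, S. van der Ster, and A. Wiese. Assigning sporadic tasks to unrelated machines. *Mathematical Programming*, 152:247–274 (2015)
14. A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. In *Proc. FOCS*, pages 253–262 (2012)
15. D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474 (1993)
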